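\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\let\Pr\relax\DeclareMathOperator{\Pr}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\texttt{Pa}}
\newcommand{\fc}{f_\circ}
\newcommand{\ThetaTr}{\Theta_{\text{train}}}

\title{PAC Generalization of Invariant Representations\\ via a Maximum-Volume Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation is approximately invariant if one predictor on top of it has a small loss gradient in every environment. Parulekar, Shanmugam and Shakkottai bounded how many random interventions on a linear Structural Equation Model (SEM), and how many samples from each, suffice for approximate invariance on the training data to carry over to most new interventions. We give a short, self-contained proof of their theorem. It uses a maximum-volume basis of the training moment matrices and a union bound, in place of VC theory and polynomial expansions. The proof attains the stated dependence on the failure probability, where the VC argument loses a logarithm. It also improves all three bounds on the number of interventions, and the bound for soft interventions becomes polynomial.
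\end{abstract}

\section{Introduction}

A predictor trained on pooled data may come to depend on accidents of how the data were collected. A diagnostic model can learn that one scanner is reserved for the sickest patients, and then fail at a hospital that assigns its scanners differently. More patients from the first hospital would not reveal the problem. More hospitals might.

Invariant prediction \cite{PBM16} and Invariant Risk Minimization \cite{ABGL19} make use of such a variety of environments. They look for features on which the best predictor is the same in all of them. Parulekar, Shanmugam and Shakkottai \cite{PSS23} asked how many environments are enough when each is a random intervention on a linear SEM with $n$ covariates. Their main theorem (Theorem 4.3 of the arXiv version, whose numbering we use) takes
\begin{equation}\label{eq:old}
m=O\Big(\frac{\kappa+\log\frac1\delta}{\delta'}\Big)
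\quad\text{environments with}\quad
N=\frac{4nL^2}{\epsilon^2}\Big(\log\frac{2nm}{\delta}+n^2\log\Big(1+\frac{8n^{3/2}}{\epsilon}\Big)\Big)
\end{equation}
samples each. Here $\kappa=k^4$ for hard interventions on $k$ nodes, $\kappa=d^{4k}$ for soft interventions on $k$ nodes of in-degree at most $d$, and $\kappa=n^4$ in general. The number $L$ bounds the coordinates of the gradient at a single sample. The conclusion is that, with probability $1-\delta$, any representation that is empirically $\epsilon$-invariant in training is $2\epsilon$-invariant in a $1-\delta'$ fraction of environments.

Their proof expands the squared gradient in monomials, separately for each class of interventions, to obtain a class of halfspaces. It then invokes the VC generalization theorem. Can the result be obtained directly, from the fact that the gradient is linear in the second moments?

\subsection{Contributions}

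We prove the theorem in all three cases, with no more environments or samples than in \eqref{eq:old} (Theorem~\ref{thm:main}). The idea is to choose a basis of maximum volume among the training moment matrices. Every training matrix has coefficients in $[-1,1]$ in this basis. An approximately invariant representation has small gradients at the basis elements, so rounding those gradients leaves finitely many cases, whose number does not depend on $m$ or $\epsilon$. A union bound over these cases gives generalization.

The proof consists of three short lemmas. Beyond linear algebra, it uses only the volume bound for nets of a ball and Hoeffding's inequality. It needs no VC dimension, symmetrization, Sauer's lemma or enumeration of paths in the graph. It also lowers $\kappa$ to $k^3\log 2k$, $k^3d^2\log 2kd$ and $n^3\log 2n$, respectively.

We read the theorem in the usual PAC sense, as its proof in \cite{PSS23} does: the representation may depend arbitrarily on the training data, but not on the test environment. We also take the degree bound $d$ to be at least $2$. Example~\ref{ex:quantifier} shows that the statement is false without either convention.

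\subsection{Related Work}

\textbf{Invariance over Random Environments:} The model and the theorem are from \cite{PSS23}, which builds on the gradient criterion of \cite{ABGL19,AWD21}. We know of no other proof of the theorem. For diagonal representations, the VC dimension in \cite{PSS23} can be reduced to $O(n)$ by quoting the bounds of Goldberg and Jerrum \cite{GJ95}, which rest on real algebraic geometry. That route has a better dependence on $n$ than ours, but it still needs the VC theorem and pays a factor $\log(1/\delta')$. Dwork, Hu and Shao \cite{DHS25} characterize, up to logarithmic factors, the number of random domains needed for general hypothesis classes.

\textbf{Maximum-Volume Bases:} The extremal basis goes back to Auerbach. It is known in learning theory as a barycentric spanner \cite{AK08}. Liu and Moitra \cite[Lemma 5.4]{LM24} use such bases to cover most of the mass of a distribution.

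\textbf{Stable Compression:} Our union bound splits the sample into blocks and holds out half of them. This device is due to Bousquet, Hanneke, Moran and Zhivotovskiy \cite[Theorem 15]{BHMZ20}, and we include its proof. Related bounds that avoid the usual logarithm are known for consistent hypotheses when the version space has a small compression set \cite{HK21}, and for random convex hulls \cite{HLO21}. Our step is to combine the blocks and the basis with a rounding argument, which treats all approximately invariant representations at once.

\section{Model}

\subsection{Structural Equation Model}

The vector $X=(X_1,\dots,X_n,X_t)$ consists of covariates $X_{-t}$ and a target $X_t$. Its coordinates are the nodes of a directed acyclic graph, and in environment $\theta\in\Theta$ they satisfy
\[
X_i=\sum_{j\in\Pa_i}\beta^\theta_{j,i}X_j+\eta^\theta_i .
\]
Here $\Pa_i$ is the set of parents of $i$, and the noises have finite second moments. The equation for the target does not depend on $\theta$. We write $M_\theta=\E_\theta[XX^\top]$.

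\subsection{Interventions}

The first two classes act on a fixed set of $k$ nodes, called \emph{sites}, and leave the other equations unchanged.

\textit{Hard interventions:} each site $i$ is set to a constant $a_i^\theta$.

\textit{Soft interventions:} each site has at most $d$ parents. The weights on the edges into the sites vary with $\theta$, and the noise vector does not.

\textit{General interventions:} we place no restriction on how $M_\theta$ varies.

\textbf{Sampling Model:} The training environments $\ThetaTr=(\theta_1,\dots,\theta_m)$ and the test environment $\theta$ are independent draws from an arbitrary distribution $\D$ on $\Theta$. Each training environment supplies $N$ independent samples of $X$.

\section{PAC-Invariant Representations}

As in \cite{PSS23}, a representation is a diagonal matrix $\Phi=\diag(\phi)$, and a head $\fc\in\mathbb{R}^n$ is fixed in advance. Unmarked norms are Euclidean, and logarithms are natural.

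\textbf{Invariance via gradients:} The gradient of $f\mapsto\frac12(x_{-t}^\top\Phi f-x_t)^2$ at $\fc$ is
\[
G(\Phi,x)=\Phi x_{-t}\,(x_{-t}^\top\Phi\fc-x_t).
\]
Omitting the factor $\frac12$ would only rescale $\epsilon$ and $L$ together. The mean gradient in environment $\theta$ is
\begin{equation}\label{eq:linear}
g_\theta(\Phi)=\Phi\,(M_\theta u)_{-t},\qquad\text{where } u=(\Phi\fc,-1)\in\mathbb{R}^{n+1}.
\end{equation}
It is linear in $M_\theta$. Define
\[
\I^\epsilon_{\fc}(\theta)=\{\Phi:\|g_\theta(\Phi)\|\le\epsilon\},
\qquad
\I^\epsilon_{\fc}(\ThetaTr)=\bigcap_{i\le m}\I^\epsilon_{\fc}(\theta_i).
\]

\subsection{Motivation for the Form of the Guarantee}

The conclusions in \cite{PSS23} are printed as inclusions between sets of representations, holding with probability $1-\delta'$ over $\theta$. The proof of their Corollary 3.4 bounds the failure probability of each representation that fits the training set. The following examples show which statement can hold. They are not used in our proof.

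In both examples $\fc=(1,\dots,1)$, $\epsilon=\frac14$ and $X_t=0$, and a hard intervention sets $X_{-t}=a$. There is no sampling error, and the gradient is $g_a=(a^\top\phi)\,\Phi a$.

\begin{example}[The two conventions]\label{ex:quantifier}
Let $a$ be uniform on $\{\pm\frac12\}^n$, with $n\ge4$. Then $\|g_a\|=\frac12\|\phi\|\,|a^\top\phi|$. By Hoeffding's inequality, with probability at least $1-2me^{-n/18}$ the test vector $a$ satisfies $|a^\top a'|\le\|a\|^2/3$ for every training vector $a'$. Take $\phi$ to be the positive multiple of $a$ with $\|g_a\|=3\epsilon$, which lies in $[-1,1]^n$. It is $\epsilon$-invariant in training and is not $2\epsilon$-invariant at $a$. A literal inclusion, which allows $\Phi$ to depend on the test environment, therefore needs exponentially many environments.

The same laws arise from soft interventions on $k=n$ sites of in-degree one: add a root $X_0=\frac12$, ignored by $\Phi$, and let $X_j=2a_jX_0$. If $k>2^m$, two coordinates $i,j$ agree in every training vector. Then $\phi=e_i-e_j$ has zero gradient in training, while $\|g_a\|=1/\sqrt2>2\epsilon$ with probability $\frac12$. So $m$ must grow with $k$, and one cannot put $d=1$ in $d^{4k}$.
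\end{example}

\begin{example}[The tolerance must increase]\label{ex:gap}
Let $n=4$, let $\tau$ be uniform modulo $\pi$, and take
\[
a=\tfrac12(\cos\tau,\sin\tau,\sin\tau,-\cos\tau),\qquad
\phi=\lambda(\cos\sigma,\cos\sigma,\sin\sigma,\sin\sigma),\qquad 0<\lambda\le1 .
\]
Then $\|g_a\|=\lambda^2|\cos(\tau-\sigma-\frac\pi4)|/\sqrt8$. Hence every open arc of length at most $\pi/2$ equals $\{\tau:\|g_a\|>\epsilon\}$ for some $\phi$. Cut the circle into $q$ equal arcs and let $\delta'=1/(2q)$. By the coupon collector theorem, $m=O(1/\delta')$ draws miss one of the arcs with probability tending to $1$ as $q\to\infty$. Thus the rate $O(1/\delta')$ is impossible with the same tolerance in training and testing.
\end{example}

\subsection{PAC Formulation}

Generalization across environments follows from one fact about random vectors.

\begin{lemma}\label{lem:pac}
Let $p,r\ge1$ be integers, $\epsilon>0$ and $\gamma,\delta,\delta'\in(0,1)$. Let $\psi,\psi_1,\dots,\psi_m$ be i.i.d.\ in a real vector space of dimension at most $p$, where
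\begin{equation}\label{eq:m}
m\ge\frac{3}{\delta'}\Big(rp\log\frac{20p}{\gamma}+\log\frac1\delta\Big).
\end{equation}
With probability at least $1-\delta$ over $\psi_1,\dots,\psi_m$, every linear map $W$ of rank at most $r$ into a Euclidean space satisfies
\[
\max_{i\le m}\|W\psi_i\|\le\epsilon
\quad\Longrightarrow\quad
\Pr_\psi\big(\|W\psi\|>(1+\gamma)\epsilon\big)\le\delta'.
\]
\end{lemma}

The proof is in Appendix~\ref{app:pac}.

\subsection{The linear dimension of the classes of interventions}

The sites affect the rest of the graph through only $k$ random variables. This confines the moment matrices to a small space.

\begin{lemma}\label{lem:dim}
The matrices $M_\theta$ lie in a linear space $\M$ such that $\dim\M\le p$ and $\dim\{Mu:M\in\M\}\le r$ for every vector $u$, where
\[
(p,r)=
\begin{cases}
(1+ks+k^2,\ 1+k+s) & \text{hard ($s=1$) or soft ($s=k(d+1)$) interventions},\\
((n+1)^2,\ n+1) & \text{general interventions}.
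\end{cases}
\]
\end{lemma}

The proof is in Appendix~\ref{app:dim}. Together, the two lemmas give the population guarantee.

\begin{theorem}\label{thm:pop}
Let $(p,r)$ be as in Lemma~\ref{lem:dim}, and let $m$ satisfy \eqref{eq:m}. With probability at least $1-\delta$, every $\Phi\in\I^\epsilon_{\fc}(\ThetaTr)$ satisfies
\[
\Pr_{\theta\sim\D}\big(\Phi\notin\I^{(1+\gamma)\epsilon}_{\fc}(\theta)\big)\le\delta'.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pac} to $\psi=M_\theta\in\M$. For every $\Phi$, the map $M\mapsto\Phi(Mu)_{-t}$ in \eqref{eq:linear} has rank at most $r$ on $\M$.
\end{proof}

\textbf{Comparison to the VC Argument:} The intermediate Theorem 3.7 of \cite{PSS23} is stated with $\gamma=0$ and $m=O((n^4+\log\frac1\delta)/\delta')$. Example~\ref{ex:gap} rules out that combination, while Theorem~\ref{thm:pop} gives this value of $m$ with $\gamma=2^{-n}$. The discrepancy comes from their Lemma 3.1. For arbitrary consistent hypotheses in a class of VC dimension $v$, the sample size is $O((v\log\frac2{\delta'}+\log\frac1\delta)/\delta')$ \cite{BEHW89}, and that lemma omits the first logarithm. With the logarithm restored one can have $\gamma=0$ and $v=O(p^2)$, since $\|W\psi\|^2\le\epsilon^2$ is a halfspace condition on $\psi\otimes\psi$. The main theorem does not need $\gamma=0$, because it already allows $\epsilon$ to grow to $2\epsilon$.

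\textbf{Indirect Observations:} If one observes $SX$ for a fixed matrix $S$, the gradient still has the form $AM_\theta u$, with $A$ and $u$ independent of $\theta$. Theorem~\ref{thm:pop} therefore covers this model too, including latent variables.

\section{Finite samples}

We use the scale conditions and the estimator of \cite{PSS23}.

\begin{assumption}\label{ass:scale}
Representations range over $\phi\in[-1,1]^n$. For all of them, $\|G(\Phi,X)\|_\infty\le L$ almost surely in every environment.
\end{assumption}

This is the role of $L$ in \cite[Lemmas B.1 and E.1]{PSS23}. Under their condition $\|X\|_\infty<1$, the value $L=1+\|\fc\|_1$ always works.

Let $N$ be even, and let $\hat g_1,\hat g_2$ be the averages of $G(\Phi,\cdot)$ over the two halves of the sample from $\theta$. Define
\[
\hat\I^\epsilon_{\fc}(\theta)=\{\Phi:\hat g_1^\top\hat g_2\le\epsilon^2\},
\qquad
\hat\I^\epsilon_{\fc}(\ThetaTr)=\bigcap_{i\le m}\hat\I^\epsilon_{\fc}(\theta_i).
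\]
Any $\Phi$ whose ordinary empirical gradient has norm at most $\epsilon$ passes this test, so the results also cover that estimator.

\begin{lemma}\label{lem:sample}
Fix $\theta$. Under Assumption~\ref{ass:scale}, if $N\ge\frac{4nL^2}{\epsilon^2}\log\frac{n2^{n+2}}{\delta}$, then with probability at least $1-\delta$,
\[
\hat\I^\epsilon_{\fc}(\theta)\subseteq\I^{1.94\epsilon}_{\fc}(\theta).
\]
\end{lemma}

The proof, in Appendix~\ref{app:sample}, applies Hoeffding's inequality at the vertices of the cube. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\epsilon>0$ and $\delta,\delta'\in(0,1)$, and let Assumption~\ref{ass:scale} hold. Suppose there are $m\ge c\,(\kappa+\log\frac1\delta)/\delta'$ training environments, where
\[
\kappa=
\begin{cases}
k^3\log 2k & \text{hard interventions on $k$ nodes},\\
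k^3d^2\log 2kd & \text{soft interventions on $k$ nodes},\\
n^3\log 2n & \text{general interventions},
\end{cases}
\]
and that each supplies $N\ge\frac{4nL^2}{\epsilon^2}\big(\log\frac{2nm}{\delta}+(n+2)\log2\big)$ samples. Then, with probability at least $1-\delta$, every $\Phi\in\hat\I^\epsilon_{\fc}(\ThetaTr)$ satisfies
\[
\Pr_{\theta\sim\D}\big(\Phi\in\I^{2\epsilon}_{\fc}(\theta)\big)\ge1-\delta'.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} in each training environment with failure probability $\delta/(2m)$. This gives $\hat\I^\epsilon_{\fc}(\ThetaTr)\subseteq\I^{1.94\epsilon}_{\fc}(\ThetaTr)$, except with probability $\delta/2$. Then apply Theorem~\ref{thm:pop} with tolerance $1.94\epsilon$, $\gamma=0.03$ and failure probability $\delta/2$. Condition \eqref{eq:m} holds because $rp\log(20p/\gamma)=O(\kappa)$ in each case. Finally, $1.94\cdot1.03<2$.
\end{proof}

\textbf{Comparison to \eqref{eq:old}:} Since $\log 2x\le x$, our three values of $\kappa$ are at most $k^4$, $k^4d^3$ and $n^4$. For $d\ge2$ we have $k\le d^{k-1}$, so $k^4d^3\le d^{4k}$. For the sample size,
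\[
(n+2)\log2\le n^2\log9\le n^2\log(1+8n^{3/2}/\epsilon)\qquad\text{whenever }\epsilon\le n^{3/2}.
\]
For larger $\epsilon$ the conclusion is automatic: the scale conditions $\|X\|_\infty<1$ and $\|\fc\|\le\sqrt n$ of \cite{PSS23} give $\|g_\theta(\Phi)\|\le\sqrt n\,(n+1)\le2\epsilon$. Thus the values of $m$ and $N$ in \eqref{eq:old} suffice.

\appendix

\section{Generalization for Linear Maps}\label{app:pac}

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
Scale so that $\epsilon=1$, and fix an inner product on the space.

\emph{The basis.} Given a finite list of vectors, consider its linearly independent sublists of greatest length. Call the one whose parallelepiped has the largest volume the \emph{spanner} $(b_j)$ of the list, breaking ties by a fixed order on index sets. It has at most $p$ elements and two properties.
\begin{enumerate}
\item[(i)] Every $x$ in the list equals $\sum_jc_jb_j$ with all $|c_j|\le1$, because exchanging $b_j$ for $x$ multiplies the volume by $|c_j|$.
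\item[(ii)] A sublist that contains the spanner has the same spanner, because the maximizer is still available.
\end{enumerate}

\emph{The union bound.} Write the right side of \eqref{eq:m} as $3T$, and note that $T\ge2p$. Form $2p$ disjoint blocks of $\lfloor m/(2p)\rfloor$ sample points, and discard the remaining points. Any $p$ blocks hold at least $m/2-p\ge T$ points.

Let $\N$ be a maximal $\frac{\gamma}{2p}$-separated subset of the unit ball of $\mathbb{R}^r$. Every point of the ball is within $\frac{\gamma}{2p}$ of $\N$, and comparing volumes gives $|\N|\le(1+4p/\gamma)^r\le(5p/\gamma)^r$. For each set $J$ of $p$ blocks, with spanner $(b_j)$, and each $w=(w_1,\dots,w_p)\in\N^p$, put
\[
Q_{J,w}=\Big\{\sum_jc_jb_j\ :\ |c_j|\le1\text{ for all }j,\quad \Big\|\sum_jc_jw_j\Big\|\le1+\frac\gamma2\Big\}.
\]
There are at most $4^p(5p/\gamma)^{rp}\le(20p/\gamma)^{rp}$ pairs $(J,w)$. Conditioning on the blocks in $J$ fixes $Q_{J,w}$. If $\Pr_\psi(\psi\notin Q_{J,w})>\delta'$, then the other $p$ blocks all fall inside $Q_{J,w}$ with probability at most $e^{-\delta'T}=\delta\,(20p/\gamma)^{-rp}$. Hence, with probability at least $1-\delta$,
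\begin{equation}\label{eq:good}
\text{every $Q_{J,w}$ that contains all $2p$ blocks satisfies }\Pr_\psi(\psi\notin Q_{J,w})\le\delta'.
\end{equation}

\emph{Rounding.} Assume \eqref{eq:good}, and let $W$ have rank at most $r$ and satisfy $\max_i\|W\psi_i\|\le1$. After an isometry of its image, $W$ takes values in $\mathbb{R}^r$. Let $(b_j)$ be the spanner of all $2p$ blocks, and choose a set $J$ of $p$ blocks that contains it. By (ii), it is also the spanner of $J$. Each $b_j$ is a sample point, so $\|Wb_j\|\le1$, and we can choose $w\in\N^p$ with $\|Wb_j-w_j\|\le\frac\gamma{2p}$ for each $b_j$. Then
\[
\Big\|W\sum_jc_jb_j-\sum_jc_jw_j\Big\|\le\frac\gamma2\qquad\text{whenever all }|c_j|\le1 .
\]
Together with (i), this shows that $Q_{J,w}$ contains all the blocks. It also shows that $\|Wx\|\le1+\gamma$ for every $x\in Q_{J,w}$. By \eqref{eq:good}, $\Pr_\psi(\|W\psi\|>1+\gamma)\le\delta'$.
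\end{proof}

\section{Intervention Models}\label{app:dim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
For general interventions, let $\M$ consist of all $(n+1)\times(n+1)$ matrices.

In the other two cases, let $Z\in\mathbb{R}^k$ list the values of $X$ at the sites. Solving the unchanged equations in topological order gives $X=Y+UZ$. Here $Y$ is a linear function of the noises outside the sites, and neither $Y$ nor the matrix $U$ depends on $\theta$.

Next, $Z=C_\theta V$ for a matrix $C_\theta$ and a random vector $V\in\mathbb{R}^s$ that does not depend on $\theta$. For hard interventions, take $V=1$. For soft interventions, let $V$ list $\eta_i$ and $(Y_j)_{j\in\Pa_i}$ for all sites $i$, padded with zeros. In the equation
\[
Z_i=\eta_i+\sum_{j\in\Pa_i}\beta^\theta_{j,i}\big(Y_j+(UZ)_j\big),
\]
the terms $(UZ)_j$ involve only sites that precede $i$. So each $Z_i$ is linear in $V$, by induction.

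Put $K=\E[VY^\top]$. Expanding $\E[(Y+UC_\theta V)(Y+UC_\theta V)^\top]$ shows that $M_\theta$ belongs to
\[
\M=\big\{\lambda\E[YY^\top]+UCK+K^\top C^\top U^\top+UHU^\top:\ \lambda\in\mathbb{R},\ C\in\mathbb{R}^{k\times s},\ H\in\mathbb{R}^{k\times k}\big\}.
\]
This space has dimension at most $1+ks+k^2$. For $M\in\M$, the vector $Mu$ lies in the span of $\E[YY^\top]u$, the $k$ columns of $U$ and the $s$ columns of $K^\top$.
\end{proof}

\section{Finite sample bounds}\label{app:sample}

Hoeffding's inequality \cite{Hoe63} states that an average of $N$ independent variables in $[-L,L]$ differs from its mean by more than $z$ with probability at most $2e^{-Nz^2/(2L^2)}$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $\hat g=(\hat g_1+\hat g_2)/2$ and $h=(\hat g_1-\hat g_2)/2$, so that $\|\hat g\|^2=\hat g_1^\top\hat g_2+\|h\|^2$. Both $\hat g-g_\theta$ and $h$ have mean zero. The $j$th coordinate of either one is $\phi_j$ times an affine function of $\phi$, so its absolute value on $[-1,1]^n$ is largest at a vertex.

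Apply Hoeffding's inequality with $z=\epsilon/\sqrt{2n}$ to these $2n$ coordinates at each of the $2^n$ vertices. Except with probability $n2^{n+2}e^{-N\epsilon^2/(4nL^2)}\le\delta$, we get $\|\hat g-g_\theta\|\le\epsilon/\sqrt2$ and $\|h\|\le\epsilon/\sqrt2$ for all $\Phi$ at once. For $\Phi\in\hat\I^\epsilon_{\fc}(\theta)$ it follows that
\[
\|g_\theta(\Phi)\|\le\sqrt{\epsilon^2+\epsilon^2/2}+\epsilon/\sqrt2<1.94\,\epsilon.\qedhere
\]
\end{proof}

\end{document}
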